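\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title{\huge The Attainable Regret Tails of\\ Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm has a single regret distribution, so its guarantees at different confidence levels cannot be tuned separately. We determine which guarantees can hold together in contextual bandits with general realizable function approximation, including their leading constants. For $K$ actions, $T$ rounds, rewards in $[0,1]$, and a prior $p_0$ on the function class, the answer is the one-parameter family
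\[
\kappa+\frac{(K-1)T}{8\kappa}\Big(\sqrt{\log(1/p_0(f_*))}+\sqrt{\log(1/\delta)}\Big)^2,\qquad\kappa>0.
\]
For each $\kappa$, one algorithm satisfies this bound for all true functions $f_*$ and all failure probabilities $\delta$. Conversely, every bound that can be guaranteed on all function classes lies above a single member of the family. Both statements hold up to lower-order terms as long as the regret is sublinear, and they extend to linearly structured actions. Consequently, the recently established tail bound of feel-good Thompson sampling has the optimal order, but a confidence penalty linear in $\log(1/\delta)$ does not have the optimal shape. For general feedback models with finitely many actions and outcomes, we give a one-round criterion that is necessary and sufficient, to first order, for a concave bound to be attainable.
\end{abstract}

\section{Introduction}

In contextual bandits with function approximation, a high-probability regret bound usually involves two logarithms,
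\[
L=\log(1/p_0(f_*)),\qquad E=\log(1/\delta).
\]
The first measures how little weight the learner's prior gives to the true reward function. For a uniform prior on $N$ functions, it equals $\log N$. The second measures the required confidence.

\citet{li2026high} recently proved the first high-probability bounds for feel-good Thompson sampling (FGTS). With $K$ actions and a uniform prior, their result for cumulative exploration gives
\begin{align}
\Regret(T)=O\big(\sqrt{KTL}+\sqrt{KT/L}\cdot E\big).\label{eq:fgts}
\end{align}
The algorithm does not depend on $\delta$, so \eqref{eq:fgts} controls the whole tail of its regret. An algorithm tuned to one value of $\delta$ can instead guarantee $O(\sqrt{KT(L+E)})$ at that value~\citep{foster2020beyond}. It is known from multi-armed bandits that tuning to one level has a cost at other levels, and model selection exhibits a similar conflict between different values of $L$. Existing results describe these conflicts separately, in particular models, and up to constant or logarithmic factors. We ask for the full answer:

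\begin{center}
\emph{Which regret bounds can a single algorithm satisfy\\ at all confidence levels and all prior masses simultaneously?}
\end{center}

There is an obstacle in each direction. The method of \citet{li2026high} applies Markov's inequality to an exponential moment, and one such moment produces a bound that is affine in $(L,E)$. A curved bound requires one learner to control many exponential moments, whose posteriors may recommend different actions. Aggregating separate learners would not preserve the leading constant. For the converse, a separate hard instance for each $(L,E)$ only identifies the best bound at that point. To show that a whole surface cannot be improved, the hard instances must all exploit the same behavior of the learner.

We address the first obstacle with a concave potential that combines countably many feel-good posteriors at different temperatures. In every round, some action keeps this potential from increasing. For the second, we run the learner once against a reference environment. A covering argument then supplies, for each $(L,E)$, functions of prior mass about $e^{-L}$ under which the same behavior has probability about $e^{-E}$ and incurs large regret.

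Suppose that the mean reward in each context is an affine function of $d$ action features. Unstructured actions correspond to $d=K-1$. Theorem~\ref{thm:A} shows that, to first order, the attainable bounds are exactly those lying above one of the surfaces
\begin{align}
r_\kappa(L,E)=\kappa+\frac{dT}{8\kappa}\big(\sqrt L+\sqrt E\big)^2,\qquad\kappa>0.\label{eq:frontier}
\end{align}
The parameter $\kappa$ is the regret that the learner spends on exploration in the reference environment. This one number determines both its best possible tail and its best possible adaptation to the prior. Theorem~\ref{thm:B} treats general feedback, where it replaces \eqref{eq:frontier} by a criterion involving a single round. These results are statistical: they concern the worst case over function classes, and the learners are not computationally efficient.

\section{Related Work}

\paragraph{Feel-good Thompson sampling.}
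\citet{zhang2022feel} introduced the feel-good term and the decoupling coefficient, and \citet{dann2021provably} used a current-step variant in reinforcement learning. \citet{li2026high} obtained high-probability bounds for both variants through exponential estimates on the posterior. Our upper bounds start from this idea. The new requirement is that many such estimates hold for the same learner with no loss in the constant.

\paragraph{Regret tails and Pareto frontiers.}
For multi-armed bandits, \citet[Chapter~17]{lattimore2020bandit} show that no policy has a bound of order $\sqrt{KT}\log^c(1/\delta)$ with $c<1$ for all $T$ and $\delta$. \citet{simchi2023regret} determine the order of the trade-off between expected regret and tail decay. \citet{fan2024fragility} and \citet{panda2026regret} study the tails of algorithms with optimal logarithmic regret. On the side of prior knowledge, \citet{lattimore2015pareto} characterizes the cost of favoring particular arms, and \citet{marinov2021pareto} find the frontier of model selection in contextual bandits up to logarithmic factors. Like the instances in this literature, ours has a safe action and alternatives that are costly to test. We obtain the joint frontier in $L$ and $E$, with its leading constant.

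\paragraph{Minimax guarantees under general function approximation.}
\citet{agarwal2012contextual} proved an $\Omega(\sqrt{KT\log N/\log K})$ lower bound for realizable contextual bandits. \citet{chase2025tight} settled the order of the minimax regret with expert advice, using random advice and an adaptive adversary. The decision-estimation coefficient (DEC) of \citet{foster2021statistical} gives upper and lower bounds for general feedback, separated by an estimation term; see also \citet{chen2024assouad}. Our criterion has the same order of play as the DEC, but it characterizes an entire tail. Related conversions of Bayesian arguments into frequentist guarantees appear in \citet{bubeck2015bandit} and \citet{xu2023bayesian}.

We also borrow classical tools. The tempered sums in our potential follow \citet{gallager1965simple}. The covering step is a weighted form of the type-covering argument~\citep{csiszar2011information}. The form of the criterion is suggested by approachability~\citep{blackwell1956analog}.

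\section{Preliminaries}

\subsection{Contextual Bandits}\label{sec:setting}

Let $T\ge2$, let $\cA=[K]$ with $K\ge2$, and let $\cY$ be a finite set of outcomes. A \emph{local model} $M$ assigns to each action $a$ an outcome distribution $P_M(\cdot|a)$ and a gap $g_M(a)\in[0,1]$. A nonempty set $\cM$ of local models describes the action structure and the feedback.

The learner knows a countable context set $\cX$, a countable class $\cF$ of maps $f:\cX\to\cM$, and a positive prior $p_0$ on $\cF$. The true function $f_*\in\cF$ is unknown. In round $t$, an adversary chooses $x_t$ with knowledge of $f_*$ and the past. The learner sees $x_t$, selects $a_t$, possibly at random, and observes $y_t\sim P_{f_*(x_t)}(\cdot|a_t)$. We write
\[
\Regret_f(t)=\sum_{s=1}^t g_{f(x_s)}(a_s),\qquad \Regret(T)=\Regret_{f_*}(T).
\]
Throughout, $C$ and $c$ denote positive universal constants.

\paragraph{Linearly structured actions.}
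Our main example has distinct features $\phi(1),\ldots,\phi(K)$ that affinely span $\RR^d$. The set $\cM_{\rm lin}$ consists of all $m:\cA\to[0,1]$ that are affine in $\phi$, with Bernoulli rewards of mean $m(a)$ and gaps $g_m(a)=\max_{a'}m(a')-m(a)$. The dependence of $m$ on the context is unrestricted. The usual $K$-armed setting is obtained from the vertices of a simplex, with $d=K-1$.

Upper bounds for $\cM_{\rm lin}$ apply to all rewards in $[0,1]$, since the learner can replace each reward by a Bernoulli draw with that mean. Such rewards satisfy the noise assumption of \citet{li2026high}.

For the lower bound, fix an affine function $\Delta_0$ of the features that vanishes at one action and takes values in $[\omega,1]$ at all others, where $\omega>0$. Any vertex of the convex hull provides such a function. We can take $\omega=1$ in the $K$-armed setting and $\omega=1/d$ for the hypercube.

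\subsection{Feel-Good Posteriors}

Cumulative FGTS weights a function by its fit to the data and by the sum of its predicted optimal rewards. Our analysis uses weights of the form
\begin{align}
\exp\bigg(\eta\sum_{s=1}^{t}\log P_{f(x_s)}(y_s|a_s)+\lambda\Regret_f(t)\bigg).\label{eq:posterior}
\end{align}
Here the logarithmic loss replaces the squared loss, and the predicted optimal reward is measured relative to the predicted reward of the selected action. The temperature $\eta\in(0,1]$ determines how the resulting bound weighs $L$ against $E$.

\section{Main Results}

\subsection{Attainable and Feasible Profiles}

\begin{definition}\label{def:attainable}
A \emph{profile} is a function $r:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument. It is \emph{attainable} for $\cM$ if, for every $(\cX,\cF,p_0)$, there is one learner such that
\[
\PP\big(\Regret(T)>r(L,E)\big)\le e^{-E}
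\]
for every $f_*\in\cF$, every adversary, every $L\ge\log(1/p_0(f_*))$, and every $E\ge0$.
\end{definition}

This includes guarantees for classes of a fixed size. A tail bound $r_0(E)\le T$ for classes with at most $N$ functions corresponds to the profile that equals $r_0(E)$ for $L\le\log N$ and equals $T$ otherwise. Indeed, at most $N$ functions have prior mass at least $1/N$.

Our second definition involves only one round. Fix $B\in(0,\infty]$ such that $P_M(y|a)\ge e^{-B}$ for all $M,a,y$. A \emph{reference} is any probability kernel $R(y|a)$ with entries at least $e^{-B}$. Given a distribution $p$ on $\cA$, a \emph{coupling} of $(p,R)$ is a finitely supported law $Q$ on $\cM\times\cA\times\cY$ whose $(a,y)$-marginal is $p(a)R(y|a)$. Writing $\mu$ for its marginal on $\cM$, set
\begin{gather*}
G(Q)=\EE_Q\,g_M(a),\qquad
I(Q)=\EE_Q\log\frac{Q(M,a,y)}{\mu(M)p(a)R(y|a)},\\
D(Q)=\EE_Q\log\frac{Q(M,a,y)}{\mu(M)p(a)P_M(y|a)}.
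\end{gather*}

\begin{definition}\label{def:feasible}
A profile $r$ is \emph{feasible} if, for every reference $R$, there is a distribution $p$ on $\cA$ such that every coupling $Q$ of $(p,R)$ satisfies
\[
T\,G(Q)\le r\big(T\,I(Q),\,T\,D(Q)\big).
\]
\end{definition}

A coupling is an explanation of data that look like $R$. The mutual information $I(Q)$ is the rate at which the function class must grow to contain this explanation. The divergence $D(Q)$ is the rate at which its probability decays. The two rates are charged to $L$ and $E$, respectively.

\subsection{Linearly Structured Actions}

\begin{theorem}\label{thm:A}
Let $\cM=\cM_{\rm lin}$, and let $r_\kappa$ be as in \eqref{eq:frontier}.
\begin{enumerate}
\item[(i)] For every $\kappa>0$, the following profile is attainable:
\[
\Big(1+\frac{\kappa}{dT}\Big)\bigg[\kappa+\frac{dT}{8\kappa}\Big(\sqrt L+\sqrt E+8\sqrt{\log(3+L+E)}\Big)^2\bigg].
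\]
\item[(ii)] Let $r$ be any attainable profile and let $\varepsilon\in(0,1)$. Set $\ell=C\varepsilon^{-1}\log(2/\varepsilon)$ and $\ell'=\ell+C\log(T\log(2K))$. There is a single $\kappa\in[1,1+\varepsilon T]$ such that, for all $L,E\ge0$,
\[
r(L+\ell',E+\ell)\ge(1-\varepsilon)\min\big\{r_\kappa(L,E),\ c\,\omega^2\varepsilon^2T\big\}-\ell.
\]
This holds even if the contexts are fixed and revealed before the first round.
\end{enumerate}
\end{theorem}

Part (ii) makes no assumption on the shape of $r$. For a fixed action set, the two parts agree up to a factor $1+o(1)$ wherever $L/\log T\to\infty$, $E\to\infty$ arbitrarily slowly, and the regret bound is $o(T)$. The following implications refer to this regime.

\paragraph{Implications for tuning.}
The lower envelope of the surfaces $r_\kappa$ is $\sqrt{dT/2}\,(\sqrt L+\sqrt E)$. No learner attains this envelope everywhere. If a learner attains it at $(L_0,E_0)$, then its $\kappa$ is determined. At any other point its bound exceeds the envelope by at least the factor
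\[
\frac12\Big(z+\frac1z\Big),\qquad z=\frac{\sqrt L+\sqrt E}{\sqrt{L_0}+\sqrt{E_0}},
\]
and one learner achieves this factor at all points. Thus adapting to confidence and adapting to the prior have a common price. For $E\ll L$, we obtain the frontier $\kappa+dTL/(8\kappa)$ for realizable model selection, a sharp counterpart of the trade-off of \citet{marinov2021pareto}.

\paragraph{Implications for FGTS.}
Consider $K$ arms and classes of size $e^L$. Suppose that a learner has regret $O(\sqrt{KTL})$ at a sufficiently small constant failure probability. Part (ii) with $\varepsilon=1/2$ forces $\kappa=O(\sqrt{KTL})$, so its bound at level $e^{-E}$ is $\Omega(\sqrt{KTL}+\sqrt{KT/L}\cdot E)$. Hence \eqref{eq:fgts} has the optimal order along the tail, including the coefficient of $E$.

Its affine shape, however, is not optimal, because $r_\kappa$ is strictly concave in $E$. For example, optimality at $E=L$ requires $\kappa=\sqrt{dTL/2}$. With $z=E/L$, the optimal tail and the best affine tail are then
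\[
\kappa\Big(1+\frac{(1+\sqrt z)^2}{4}\Big)\qquad\text{and}\qquad\kappa\,\frac{3+z}{2}.
\]
The second is larger for every $z\ne1$. The ratio tends to $6/5$ as $z\to0$ and to $2$ as $z\to\infty$.

\subsection{General Feedback}

\begin{theorem}\label{thm:B}
Let $\cM$ be any set of local models with $B<\infty$, let $r$ be a concave profile, and let $\varepsilon\in(0,1)$. Set
\[
\ell=C\varepsilon^{-1}K(B+\log T)\log T,\qquad r_+(L,E)=(1+\varepsilon)\,r(L+\ell,E+\ell)+\ell.
\]
\begin{enumerate}
\item[(i)] If $r$ is feasible, then $r_+(L,E)+(L+E)/T$ is attainable.
\item[(ii)] If $r$ is attainable, even only for fixed contexts revealed in advance, then $r_+$ is feasible.
\end{enumerate}
\end{theorem}

\paragraph{Implications for structured problems.}
By concavity, $r_+\le(1+O(\varepsilon))r$ wherever $L$, $E$, and $r$ exceed $\ell/\varepsilon$. So feasibility characterizes attainability to first order. No relation between gaps and outcomes is assumed, so the theorem covers structured bandits, dueling feedback, and partial monitoring whenever outcome probabilities are bounded below. It also shows that, for concave profiles, adaptive contexts are no harder to first order than contexts known in advance.

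The infimum of the intercepts $A$ for which $A+\gamma L+\beta E$ is feasible is a DEC with two offsets:
\[
T\sup_R\inf_p\sup_Q\big[G(Q)-\gamma I(Q)-\beta D(Q)\big].
\]
A concave profile is an infimum of affine ones. Tuning a separate learner to each of them allows $p$ to depend on $(\gamma,\beta)$. Theorem~\ref{thm:B} says that the whole cost of using a single learner is that one $p$ must serve all slopes.

\section{Highlights of Proof}

\subsection{Upper bounds: one potential for many exponential estimates}

Index the desired exponential estimates by $k$. By the minimax theorem, we may assume that the true function, the index $k$, and the adversary are drawn from a known distribution. Let $v_{f,k}$ be the probability of $(f,k)$ and the current history, multiplied by the exponential quantity that estimate $k$ must control. Up to factors from the prior and the contexts, $v_{f,k}^{\eta_k}$ is the feel-good weight \eqref{eq:posterior}. For exponents $\rho_k\in(0,1]$, define the potential $\Gamma(v)$ implicitly by
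\[
\sum_k\bigg(\sum_f\Big(\frac{v_{f,k}}{\Gamma(v)}\Big)^{\eta_k}\bigg)^{\rho_k}=1.
\]
This potential dominates $\sum_{f,k}v_{f,k}$. It is also superadditive, so revealing a context cannot increase its total over histories.

For each action, normalizing the potentials after the possible outcomes gives a distribution $R(\cdot|a)$. This is a single reference shared by all temperatures. If every action increased the total potential, then no action distribution could satisfy all the one-round inequalities for this reference. Those inequalities therefore provide a suitable action.

\subsection{Lower bounds: many explanations of one run}

We describe the $K$-armed case informally. In the reference environment, arm $1$ has mean $1/2$ and the other $d$ arms have mean $1/2-\Delta$, for a small constant $\Delta$. Suppose that the learner pulls these arms $n$ times, and put $\kappa=n\Delta$. An alternative function raises a random inferior arm by $2\Delta$ in a random fraction $q$ of the rounds. Under this alternative, the same actions have regret about $\kappa+Tq\Delta$. The total divergence between the alternative and the reference is about $S=8nq\Delta^2/d$.

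The difference can remain hidden in two ways. A fraction $\alpha$ of each increase can be hidden among about $e^{\alpha^2S}$ random alternatives, since some alternative fits the reference data that well by chance. The rest can be hidden by unfavorable noise, which has probability about $e^{-(1-\alpha)^2S}$. Setting $L=\alpha^2S$ and $E=(1-\alpha)^2S$ gives $S=(\sqrt L+\sqrt E)^2$, and hence $\kappa+Tq\Delta=r_\kappa(L,E)$.

The reference does not depend on $(L,E)$. We put the alternatives for all pairs into one function class, so the same $\kappa$ appears at every point.

\section{Conclusion}

We characterized, to first order, the high-probability bounds that one contextual bandit algorithm can satisfy simultaneously. With linearly structured actions, the optimal bounds form a one-parameter family, and prior mass and confidence enter only through $\sqrt L+\sqrt E$. With general feedback, a one-round criterion decides attainability for concave profiles. We do not characterize nonconcave profiles under general feedback, and our lower bounds do not concern any one prescribed function class. Whether an efficient sampler can attain the constants in \eqref{eq:frontier} also remains open.

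\appendix

\section{Proof of Main Results}\label{app:main}

Both theorems rest on the following two lemmas, which are proved in Appendix~\ref{app:lemmas}. The first allows $B=\infty$.

\begin{lemma}\label{lem:upper}
Let $(\eta_k,\rho_k,\lambda_k,b_k,w_k)$ be a countable family with $\eta_k,\rho_k\in(0,1]$, $\lambda_k,w_k>0$, $b_k\ge0$, and $\sum_kw_k\le1$. Suppose that for every reference $R$ there is a distribution $p$ such that, for every $k$ and every finitely supported distribution $\mu$ on $\cM$,
\begin{align}
\EE_{a\sim p,\,y\sim R(\cdot|a)}\bigg[\bigg(\EE_{M\sim\mu}\,e^{\lambda_kg_M(a)}\Big(\frac{P_M(y|a)}{R(y|a)}\Big)^{\eta_k}\bigg)^{\rho_k}\bigg]\le e^{\rho_k\lambda_kb_k}.\label{eq:onestep}
\end{align}
Then for every $(\cX,\cF,p_0)$ there is one learner with the following property. For every $f_*$, adversary, $k$, $L\ge\log(1/p_0(f_*))$, and $E\ge0$, with probability at least $1-e^{-E}$,
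\[
\Regret(T)\le Tb_k+\frac{(1-\eta_k)L+\eta_kE+\rho_k^{-1}\log(1/w_k)}{\lambda_k}.
\]
\end{lemma}

For the second lemma, fix a kernel $R$ with positive entries and a number $H\ge1$. An \emph{ensemble} consists of finitely many labels $i$, models $M_i\in\cM$, a positive distribution $\mu(i)$, and a probability kernel $V(i|a,y)$. We require that
\[
\imath=\log\frac{V(i|a,y)}{\mu(i)},\qquad
\jmath=\imath+\log\frac{R(y|a)}{P_{M_i}(y|a)}
\]
are at most $H$ whenever $V(i|a,y)>0$. Let $\bar g(a)$, $\bar\imath(a)$, and $\bar\jmath(a)$ be the means of $g_{M_i}(a)$, $\imath$, and $\jmath$ when $y\sim R(\cdot|a)$ and $i\sim V(\cdot|a,y)$.

\begin{lemma}\label{lem:lower}
Take $J$ ensembles with the same $R$ and $H$, and give ensemble $k$ targets $G_k\in\RR$ and $L_k,E_k\ge0$. Let $\cE_k$ be the set of action sequences on which this ensemble satisfies
\[
\sum_{t=1}^T\bar g(a_t)\ge G_k,\qquad\sum_{t=1}^T\bar\imath(a_t)\le L_k,\qquad\sum_{t=1}^T\bar\jmath(a_t)\le E_k.
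\]
Fix $\theta\in(0,1)$ and $\tau\ge0$, and set $\ell_0=3H(\tau+3)/\theta$ and $\ell_1=\log(18JT\log(K|\cY|))$. Suppose that $r$ is attainable for fixed contexts revealed in advance. Then there is one distribution $\PP_0$ on $\cA^T$ such that every $k$ with $\PP_0(\cE_k)\ge e^{-\tau}$ satisfies
\[
r\big((1+\theta)L_k+\ell_0+\ell_1,\ (1+\theta)E_k+2\ell_0\big)\ge(1-\theta)G_k-\ell_0.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:A}}

\begin{proof}[Proof of part (i)]
Set $\gamma=dT/(4\kappa)$. For each pair $(i,j)$ of positive integers, define
\begin{gather*}
\eta=\frac i{i+j},\qquad\rho=1,\qquad w=\frac1{i(i+1)j(j+1)},\\
\xi=\frac{2\eta(1-\eta)}\gamma,\qquad\lambda=\log(1+\xi),\qquad b=\frac{\xi\kappa}{\lambda T}.
\end{gather*}
The weights $w$ sum to one. Let $R$ be a Bernoulli kernel with means $\hat m(a)$. Lemma~\ref{lem:pinsker} and the inequalities $1\le e^{\lambda g}\le1+\xi g$ for $g\in[0,1]$ give
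\[
e^{\lambda g_m(a)}\sum_yP_m(y|a)^\eta R(y|a)^{1-\eta}\le1+\xi\big[g_m(a)-\gamma(m(a)-\hat m(a))^2\big].
\]
Take $p$ from Lemma~\ref{lem:design}. It does not depend on $(i,j)$ or $m$. Under $p$, the right-hand side has mean at most $1+\xi d/(4\gamma)=1+\xi\kappa/T\le e^{\lambda b}$. Averaging over $\mu$ proves \eqref{eq:onestep}.

With $W=\log(1/w)$, the bound in Lemma~\ref{lem:upper} is
\begin{align}
\frac\xi\lambda\bigg[\kappa+\frac{dT}{8\kappa}(i+j)\Big(\frac{L+W}i+\frac{E+W}j\Big)\bigg].\label{eq:ij}
\end{align}
Here $\xi/\lambda\le1+\xi/2\le1+\kappa/(dT)$. Given $(L,E)$, put $n=3+L+E$ and $h=3\sqrt{\log n}$, and choose $i=\lceil\sqrt L+h\rceil$ and $j=\lceil\sqrt E+h\rceil$. Both $i+1$ and $j+1$ are at most $\sqrt n+h+2\le n^2$, so $W\le8\log n\le h^2$. Thus $L+W\le i^2$ and $E+W\le j^2$. Substituting these bounds and $i+j\le\sqrt L+\sqrt E+8\sqrt{\log n}$ into \eqref{eq:ij} completes the proof.
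\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\theta=\varepsilon/200$ and $\Delta=\theta\Delta_0$. Relabel and translate the actions so that $\Delta(1)=0$ and $\phi(1)=0$. Let $R$ be the Bernoulli kernel with means $\hat m=1/2-\Delta$.

\emph{The ensembles.}
Apply Lemma~\ref{lem:kw} to the vectors $\phi(a)/\sqrt{\Delta(a)}$ for $a\ne1$. It gives a distribution $\nu$ and a matrix $\Sigma=\sum_i\nu(i)\phi(i)\phi(i)^\top/\Delta(i)$ such that $\phi(a)^\top\Sigma^{-1}\phi(a)\le d\Delta(a)$, with equality on the support of $\nu$. For $i$ in this support, define
\[
u_i(a)=\frac2d\,\phi(i)^\top\Sigma^{-1}\phi(a).
\]
Then $u_i(1)=0$, $u_i(i)=2\Delta(i)$, and $|u_i(a)|\le2\sqrt{\Delta(i)\Delta(a)}\le2\theta$. Add a label $0$ with $u_0=0$.

Fix $s\in(0,\omega^2\theta^2]$ and $\alpha\in(0,1)$. Give each nonzero label the mass $\mu(i)=s\nu(i)/\Delta(i)$. These masses sum to at most $\omega\theta$, and label $0$ receives the rest. With $\bar u=\EE_\mu u_i$, we have
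\begin{align}
|\bar u(a)|\le2\omega\theta^2,\qquad
\EE_\mu\big(u_i(a)-\bar u(a)\big)^2\le\frac{4s}{d^2}\phi(a)^\top\Sigma^{-1}\phi(a)\le\frac{4s\Delta(a)}d.\label{eq:variance}
\end{align}
Define
\[
m_i=\hat m+u_i-\bar u,\qquad\tilde m_i=\hat m+\alpha(u_i-\bar u),\qquad
V(i|a,y)=\mu(i)\frac{P_{\tilde m_i}(y|a)}{R(y|a)}.
\]
All these means are affine and lie within $5\theta$ of $1/2$. Since $\EE_\mu\tilde m_i=\hat m$, the function $V$ is a probability kernel. Together with the models $m_i$, it defines an ensemble with $H=1$, in which $\imath=\log(P_{\tilde m_i}/R)$ and $\jmath=\log(P_{\tilde m_i}/P_{m_i})$. For each action, the label has marginal distribution $\mu$.

Every label satisfies $m_i(1)=1/2$. By \eqref{eq:variance}, each nonzero label also satisfies $m_i(i)\ge1/2+(1-2\theta)\Delta(i)$. Therefore $\EE_\mu\max_am_i(a)\ge1/2+(1-2\theta)s$. By Taylor's theorem, the KL divergence between Bernoulli laws with means $v,v'\in[1/2-5\theta,1/2+5\theta]$ is at most $2(v-v')^2/(1-100\theta^2)\le2(1+\theta)(v-v')^2$. Using $\EE_\mu m_i=\hat m$ and \eqref{eq:variance}, we obtain
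\begin{align}
\begin{gathered}
\bar g(a)\ge\Delta(a)+(1-2\theta)s,\\
\bar\imath(a)\le(1+\theta)\alpha^2\,\frac{8s\Delta(a)}d,\qquad
\bar\jmath(a)\le(1+\theta)(1-\alpha)^2\,\frac{8s\Delta(a)}d.
\end{gathered}\label{eq:rates}
\end{align}

For every quadruple of integers $L,E,n_1,n_2\in[T]$ with $n_1\le n_2$, put $A=dT(\sqrt L+\sqrt E)^2/8$ and include the ensemble with
\[
\alpha=\frac{\sqrt L}{\sqrt L+\sqrt E},\qquad s=\min\Big\{\frac A{n_2T},\ \omega^2\theta^2\Big\}.
\]
Its targets are $n_1-1+(1-2\theta)sT$, $(1+\theta)L$, and $(1+\theta)E$. There are at most $T^4$ ensembles. Define
\[
n=1+\bigg\lfloor\sum_{t=1}^T\Delta(a_t)\bigg\rfloor\in[T].
\]
By \eqref{eq:rates}, an ensemble meets its targets whenever $n\in[n_1,n_2]$.

\emph{One value of $\kappa$.}
Apply Lemma~\ref{lem:lower} with $\tau=\log(4/\theta)$. Let $\kappa$ be an integer median of $n$ under $\PP_0$, so that $1\le\kappa\le1+\theta T$. Fix $L,E\in[T]$ and write $h(v)=v+A/v$, so that $h(\kappa)=r_\kappa(L,E)$. We claim that some integer interval $[n_1,n_2]\subseteq[1,T]$ satisfies
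\begin{align}
\PP_0(n_1\le n\le n_2)\ge\frac\theta4,\qquad n_1+\frac A{n_2}\ge\frac{h(\kappa)}{1+\theta}.\label{eq:interval}
\end{align}

If $A\ge\kappa^2$, partition the integers in $[1,\kappa]$ into those at most $\kappa/2$ and at most $\lceil1/\theta\rceil$ intervals with $n_2\le(1+\theta)n_1$. The first part has $A/n_2\ge2A/\kappa\ge h(\kappa)$. The other parts have $n_1+A/n_2\ge h(n_1)/(1+\theta)$, and $h(n_1)\ge h(\kappa)$ because $h$ is nonincreasing on $(0,\kappa]$.

If $A<\kappa^2$, partition the integers in $[\kappa,T]$ into those at least $2\kappa$ and at most $\lceil1/\theta\rceil$ intervals of the same kind. The first part has $n_1\ge2\kappa\ge h(\kappa)$, and $h$ is nondecreasing on $[\kappa,\infty)$. In both cases there are at most $2/\theta$ nonempty parts, with total probability at least $1/2$. This proves \eqref{eq:interval}.

Applying the conclusion of Lemma~\ref{lem:lower} to this interval gives, for all $L,E\in[T]$,
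\[
r\big((1+\theta)^2L+\ell_0+\ell_1,\ (1+\theta)^2E+2\ell_0\big)\ge(1-4\theta)\min\{r_\kappa(L,E),\omega^2\theta^2T\}-\ell_0-1.
\]
For real $L\ge0$, use this inequality at $\min\{T,1+\lfloor L/(1+\theta)^2\rfloor\}$, and treat $E$ in the same way. If either new argument equals $T$, then $r_\kappa\ge T/8$ there, so the minimum equals its second term. Otherwise the minimum decreases by at most a factor $(1+\theta)^2$. Since $\ell_0=O(\varepsilon^{-1}\log(2/\varepsilon))$ and $\ell_1=O(\log(T\log(2K)))$, the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}[Proof of part (i)]
We may assume $\varepsilon\ge1/T$, since otherwise $\ell\ge T$. We may also replace $r$ by $\min\{r,T\}$, which is concave and feasible. Let $\theta=\varepsilon/5$ and
\[
r^*(\gamma,\beta)=\sup_{L,E\ge0}\big[r(L,E)-\gamma L-\beta E\big]\in[0,T].
\]
Let $\gamma$ and $\beta$ range over the integer powers of $1+\theta$ in $[1/(4T),2T]$. Give all pairs the same weight $w$, with total weight one, so that $\log(1/w)=O(\log T)$. For each pair, set
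\begin{gather*}
\eta=\frac\beta{\beta+\gamma},\qquad\lambda'=\frac1{\beta+\gamma},\qquad\lambda=\frac{1-\theta}{1+\theta}\lambda',\\
\rho=\frac\theta{2(2+B+\lambda)},\qquad b=\frac{(1+\theta)r^*(\gamma,\beta)}T.
\end{gather*}

\emph{The one-round inequality.}
Fix $R$, take $p$ from Definition~\ref{def:feasible}, and fix $\mu$. Unmarked expectations below are over $a\sim p$ and $y\sim R(\cdot|a)$. Let $Q$ be the coupling with $Q(M|a,y)\propto\mu(M)e^{\lambda'g_M(a)}P_M(y|a)^\eta$. We have $\EE_Q\log(P_M/R)=I(Q)-D(Q)$ and $\EE_Q\log(Q(M|a,y)/\mu(M))\ge I(Q)$. Hence feasibility gives
\begin{align}
\EE\log\EE_\mu\big[e^{\lambda'g_M}(P_M/R)^\eta\big]\le\lambda'\big[G(Q)-\gamma I(Q)-\beta D(Q)\big]\le\frac{\lambda'r^*(\gamma,\beta)}T.\label{eq:gibbs}
\end{align}
Define
\[
Y=\log\EE_\mu(P_M/R)^\eta,\qquad Z=\log\EE_\mu\big[e^{\lambda g_M}(P_M/R)^\eta\big]-Y.
\]
Then $Y\ge-B$, $\EE e^Y\le1$, $\EE Y\le0$, and $0\le Z\le\lambda$. By Jensen's inequality, the logarithm on the left of \eqref{eq:gibbs} is at least $Y+(\lambda'/\lambda)Z$. Multiplying by $1-\theta$ gives
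\begin{align}
(1-\theta)\EE Y+(1+\theta)\EE Z\le\lambda b.\label{eq:mean}
\end{align}

Let $s=2\rho$. We have $e^{sY}-1-sY\le s^2(2+B)(e^Y-1-Y)$. For $Y\ge0$ this follows from the power series. For $Y<0$, the left side is at most $s^2Y^2/2$, and Lemma~\ref{lem:elementary} applies. Taking expectations gives $\EE e^{sY}\le1+s(1-\theta)\EE Y$. Since $0\le sZ\le\theta$, we also have $\EE e^{sZ}\le1+s(1+\theta)\EE Z$. By convexity and \eqref{eq:mean},
\[
\EE e^{\rho(Y+Z)}\le\tfrac12\EE e^{sY}+\tfrac12\EE e^{sZ}\le1+\rho\lambda b,
\]
which implies \eqref{eq:onestep}.

\emph{Choosing the slopes.}
Set $\ell_2=2(2+B)\theta^{-1}\log(1/w)\ge1$. For each pair $(\gamma,\beta)$, the bound in Lemma~\ref{lem:upper} is at most
\[
\frac{1+\theta}{1-\theta}\big[r^*(\gamma,\beta)+\gamma(L+\ell_2)+\beta(E+\ell_2)\big]+\ell_2.
\]
Take a supergradient of $r$ at $(L+\ell_2,E+\ell_2)$. Its coordinates lie in $[0,T]$, because $r$ is nondecreasing with values in $[0,T]$. Round both coordinates up to the grid. This does not increase $r^*$, so the bracket is at most
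\[
(1+\theta)\Big[r(L+\ell_2,E+\ell_2)+\frac{L+E+2\ell_2}{4T}\Big].
\]
The result follows from $(1+\theta)^2/(1-\theta)\le1+\varepsilon$ and $2\ell_2\le\ell$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Fix a reference $R$, and let $\theta=\varepsilon/3$ and $H=1+B+\log T$. Call $p$ a \emph{type} if every $Tp(a)$ is an integer. For a type $p$, a coupling $Q$ of $(p,R)$ defines an ensemble. Its labels are the models in the support of its marginal $\mu$. We take $V(M|a,y)=Q(M|a,y)$ if $p(a)>0$, and $V=\mu$ otherwise. Since $Q(M,a,y)\le\mu(M)$ and every positive $p(a)$ is at least $1/T$, both $\imath$ and $\jmath$ are at most $H$. In particular, $I(Q),D(Q)\le H$. On action sequences of type $p$, the three sums in Lemma~\ref{lem:lower} equal $TG(Q)$, $TI(Q)$, and $TD(Q)$.

For each type $p$ and each pair of integers $0\le L,E\le\lceil TH\rceil$, consider the couplings with $TI(Q)\le L$ and $TD(Q)\le E$. If there are any, select one whose $TG(Q)$ is within $1$ of the supremum, and give it targets $(TG(Q),L,E)$. This produces at most $(T+1)^K(TH+2)^2$ ensembles.

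Apply Lemma~\ref{lem:lower} with $\tau=K\log(T+1)$. Some type $p$ has $\PP_0$-probability at least $e^{-\tau}$. For an arbitrary coupling $Q$ of $(p,R)$, use the ensemble selected for $L=\lceil TI(Q)\rceil$ and $E=\lceil TD(Q)\rceil$. We obtain
\begin{align*}
(1-\theta)(TG(Q)-1)-\ell_0
&\le r\big((1+\theta)L+\ell_0+\ell_1,\ (1+\theta)E+2\ell_0\big)\\
&\le(1+\theta)\,r(L+\ell_0+\ell_1,\ E+2\ell_0),
\end{align*}
where the second inequality holds because $r$ is concave, nonnegative, and nondecreasing. Finally, $(1+\theta)/(1-\theta)\le1+\varepsilon$. Since $|\cY|\le e^B$, both $\ell_0$ and $\ell_1$ are $O(\varepsilon^{-1}K(B+\log T)\log T)$. Hence $TG(Q)\le r_+(TI(Q),TD(Q))$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
For a history $h$ with $t$ completed rounds, define
\[
U_{f,k}(h)=\Big(w_k^{1/\rho_k}\,p_0(f)^{1-\eta_k}\,e^{\lambda_k(\Regret_f(t)-tb_k)}\Big)^{1/\eta_k}.
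\]
By Markov's inequality, it suffices to find one learner with $\EE\,U_{f_*,k}(h_T)\le1$ for all $f_*$, all $k$, and all adversaries, where $h_T$ is the full history.

\emph{Reduction to a known distribution.}
A randomized adversary is a mixture of deterministic context rules. Call a triple consisting of $f$, $k$, and such a rule an \emph{opponent}, and call $\EE\,U_{f,k}(h_T)$ under $f_*=f$ its payoff. Since $\cA$ and $\cY$ are finite, each opponent can produce only finitely many histories.

Represent a learner by the products of its action probabilities along all histories. These arrays form a compact convex set in the product topology, and each payoff is a continuous linear function of the array. By the finite intersection property, it suffices to handle finitely many opponents. By the minimax theorem for finite games, it then suffices to fix a distribution $\pi$ on these opponents and find a deterministic learner with average payoff at most one. Only finitely many pairs $(f,k)$ are now involved.

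\emph{The potential.}
For nonnegative arrays $v=(v_{f,k})$, set
\[
\Psi(v)=\sum_k\Big(\sum_fv_{f,k}^{\eta_k}\Big)^{\rho_k}.
\]
For $v\ne0$, let $\Gamma(v)$ be the unique $s>0$ with $\Psi(v/s)=1$, and let $\Gamma(0)=0$. The function $\Gamma$ is nondecreasing and positively homogeneous. Moreover,
\begin{align}
\Gamma(v+v')\ge\Gamma(v)+\Gamma(v'),\qquad\sum_{f,k}v_{f,k}\le\Gamma(v).\label{eq:gauge}
\end{align}
For the first inequality, if $\Psi(v/s)=\Psi(v'/s')=1$, then concavity of $\Psi$ gives $\Psi((v+v')/(s+s'))\ge1$. For the second, if $\Psi(v)=1$, then every entry and every inner sum is at most one, and so $\sum_{f,k}v_{f,k}\le\Psi(v)$.

Let $\pi_h(f,k)$ be the total $\pi$-weight of opponents with indices $(f,k)$ whose rule agrees with the contexts in $h$. Define
\[
v_{f,k}(h)=\pi_h(f,k)\,U_{f,k}(h)\prod_{s=1}^tP_{f(x_s)}(y_s|a_s).
\]
We use the same definition when $h$ also includes the next context. At the empty history, H\"older's inequality gives
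\[
\Psi(v(\emptyset))=\sum_kw_k\Big(\sum_f\pi_\emptyset(f,k)^{\eta_k}p_0(f)^{1-\eta_k}\Big)^{\rho_k}\le1,
\]
so $\Gamma(v(\emptyset))\le1$. When a context is revealed, $v(h)=\sum_xv(h,x)$. By \eqref{eq:gauge},
\begin{align}
\sum_x\Gamma(v(h,x))\le\Gamma(v(h)).\label{eq:context}
\end{align}

\emph{Choosing an action.}
Fix $v=v(h,x)\ne0$. After action $a$ and outcome $y$, the array becomes
\[
v^{a,y}_{f,k}=v_{f,k}\,P_{f(x)}(y|a)\,e^{\lambda_k(g_{f(x)}(a)-b_k)/\eta_k}.
\]
We claim that some action satisfies
\begin{align}
\sum_y\Gamma(v^{a,y})\le\Gamma(v).\label{eq:action}
\end{align}
Rescale so that $\Gamma(v)=1$, and suppose that $s_a=\sum_y\Gamma(v^{a,y})>1$ for every $a$. Define $R(y|a)=\Gamma(v^{a,y})/s_a$. Since $v^{a,y}\ge e^{-B}\sum_{y'}v^{a,y'}$ entrywise, \eqref{eq:gauge} gives $R(y|a)\ge e^{-B}$. Thus $R$ is a reference. Since $s_a>1$, we have $\Psi(v^{a,y}/R(y|a))>1$ whenever $R(y|a)>0$.

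Let $q_k=(\sum_fv_{f,k}^{\eta_k})^{\rho_k}$, so that $\sum_kq_k=1$. When $q_k>0$, let $\mu_k$ be the law of $f(x)$ for $f$ drawn proportionally to $v_{f,k}^{\eta_k}$. Then
\[
\Psi\Big(\frac{v^{a,y}}{R(y|a)}\Big)=\sum_{k:q_k>0}q_k\,e^{-\rho_k\lambda_kb_k}\bigg(\EE_{M\sim\mu_k}e^{\lambda_kg_M(a)}\Big(\frac{P_M(y|a)}{R(y|a)}\Big)^{\eta_k}\bigg)^{\rho_k}.
\]
By \eqref{eq:onestep}, this quantity has mean at most one under $p(a)R(y|a)$ for some $p$. This contradiction proves \eqref{eq:action}.

Let the learner always choose an action satisfying \eqref{eq:action}. Its average payoff is $\sum_{h_T}\sum_{f,k}v_{f,k}(h_T)$, where the outer sum is over the histories consistent with its choices. By \eqref{eq:gauge}, \eqref{eq:context}, and \eqref{eq:action}, this is at most $\Gamma(v(\emptyset))\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

\begin{proof}
\emph{A code for each ensemble.}
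Fix $k$ and set
\[
G'=(1-\theta)G_k-\ell_0,\qquad L'=(1+\theta)L_k+\ell_0,\qquad E'=(1+\theta)E_k+\ell_0.
\]
Consider a transcript $z=(a_t,y_t)_{t\le T}$ and a word of labels $\sigma=(i_t)_{t\le T}$. Write $g_t,\imath_t,\jmath_t$ for the values at $(i_t,a_t,y_t)$. Call $(z,\sigma)$ \emph{good} if every $V(i_t|a_t,y_t)$ is positive and
\[
\sum_tg_t\ge G',\qquad\sum_t\imath_t\le L',\qquad\sum_t\jmath_t\le E'.
\]
Let $\psi(z)$ be the probability that $(z,\sigma)$ is good when the labels $i_t\sim V(\cdot|a_t,y_t)$ are independent.

Draw $N_k=\lceil17Te^{L'}\log(K|\cY|)\rceil$ independent words $\sigma_j$ from $\mu^{\otimes T}$, and define
\[
W(z)=\frac1{N_k}\sum_{j:\,(z,\sigma_j)\text{ good}}\exp\Big(\sum_t\imath_t(z,\sigma_j)\Big).
\]
For fixed $z$, this is a sum of independent variables in $[0,e^{L'}/N_k]$ with total mean $\psi(z)$. If $\psi(z)\ge1/2$, the multiplicative Chernoff bound gives
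\[
\PP\big(W(z)<1/4\big)\le\exp(-N_ke^{-L'}/16)<(K|\cY|)^{-T}.
\]
There are $(K|\cY|)^T$ transcripts. We can therefore fix the words so that
\begin{align}
W(z)\ge1/4\quad\text{for every $z$ with }\psi(z)\ge1/2.\label{eq:cover}
\end{align}

\emph{One class and one reference run.}
Let $\cX=[T]$ and $x_t=t$. Each word $(i_t)_t$ of each ensemble $k$ defines the function $t\mapsto M_{i_t}$, to which we give prior mass $1/(JN_k)$. If functions coincide, their masses are added. Take a learner that attains $r$ on this class. Let $\PP_0$ be the law of its transcript when $y_t\sim R(\cdot|a_t)$. This law does not depend on $k$.

Fix $k$ with $\PP_0(\cE_k)\ge e^{-\tau}$. Extend the reference run by labels $i_t\sim V(\cdot|a_t,y_t)$ that the learner does not see. Condition on the past and on $a_t$, and let $Z$ be $\imath_t$ or $\jmath_t$. Then $Z\le H$ and $\EE e^{-Z}\le1$, so Lemma~\ref{lem:elementary} gives $\EE Z^2\le(2+H)\EE Z\le3H\,\EE Z$. Put $s=\theta/(3H)$. Using $e^v\le1+v+v^2$ for $v\le1$, we obtain the conditional bounds
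\[
\EE e^{sZ}\le e^{s(1+\theta)\EE Z},\qquad\EE e^{-sg_t}\le e^{-s(1-\theta)\EE g_t}.
\]
Iterate these bounds and apply Markov's inequality. Since $s\ell_0=\tau+3$, each of the inequalities
\begin{gather*}
\sum_tg_t\ge(1-\theta)\sum_t\bar g(a_t)-\ell_0,\\
\sum_t\imath_t\le(1+\theta)\sum_t\bar\imath(a_t)+\ell_0,\qquad
\sum_t\jmath_t\le(1+\theta)\sum_t\bar\jmath(a_t)+\ell_0
\end{gather*}
fails with probability at most $e^{-\tau-3}$. On $\cE_k$, they imply that the pair is good. Thus $\EE_0[\mathbf 1_{\cE_k}(1-\psi(z))]\le e^{-\tau}/4$, and consequently $\PP_0(\psi(z)\ge1/2)\ge e^{-\tau}/2$. By \eqref{eq:cover}, $\EE_0W(z)\ge e^{-\tau}/8$.

\emph{Change of measure.}
Let $\PP_j$ be the law of the transcript when the true function is given by $\sigma_j$. The learner's action probabilities are the same under $\PP_j$ and $\PP_0$. On good pairs, we therefore have
\[
\PP_j(z)=\PP_0(z)\exp\Big(\sum_t\imath_t-\sum_t\jmath_t\Big)\ge e^{-E'}\PP_0(z)\exp\Big(\sum_t\imath_t\Big).
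\]
Summing over good pairs gives
\[
\frac1{N_k}\sum_j\PP_j\big(\Regret(T)\ge G'\big)\ge e^{-E'}\EE_0W(z)\ge\frac{e^{-E'-\tau}}8>e^{-E'-\ell_0}.
\]
Some $j$ satisfies the same strict inequality. Since the learner attains $r$, it follows that $r(\log(JN_k),E'+\ell_0)\ge G'$. Finally, $\log(JN_k)\le L'+\ell_1$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{kiefer1960equivalence}]\label{lem:kw}
If $v_1,\ldots,v_n$ span $\RR^d$, there is a distribution $\nu$ on $[n]$ such that $\Sigma=\sum_i\nu(i)v_iv_i^\top$ is invertible and $v_i^\top\Sigma^{-1}v_i\le d$ for all $i$, with equality on the support of $\nu$.
\end{lemma}

\begin{lemma}[\citealp{gilardoni2010pinsker}]\label{lem:pinsker}
For $\eta\in(0,1)$ and $m,m'\in[0,1]$,
\[
m^\eta(m')^{1-\eta}+(1-m)^\eta(1-m')^{1-\eta}\le1-2\eta(1-\eta)(m-m')^2.
\]
\end{lemma}
\begin{proof}
By continuity, assume $m,m'\in(0,1)$. Let $S\sim\mathrm{Beta}(2-\eta,1+\eta)$. For $v>0$,
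\[
1-\eta+\eta v-v^\eta=\frac{\eta(1-\eta)}2\,\EE\frac{(v-1)^2}{1+S(v-1)},
\]
because both sides are analytic and have the same Taylor series at $1$. Apply this identity at $m/m'$ and $(1-m)/(1-m')$, and sum with weights $m'$ and $1-m'$. With $X=Sm+(1-S)m'$, the resulting right-hand side is $\frac12\eta(1-\eta)(m-m')^2\,\EE[1/(X(1-X))]$. The claim follows from $X(1-X)\le1/4$.
\end{proof}

The next lemma uses the log-determinant barrier of \citet{foster2020adapting}.

\begin{lemma}\label{lem:design}
For every $\hat m\in\RR^K$ and $\gamma>0$, there is a distribution $p$ on $\cA$ such that every $m\in\cM_{\rm lin}$ satisfies
\[
\EE_{a\sim p}\big[g_m(a)-\gamma(m(a)-\hat m(a))^2\big]\le\frac d{4\gamma}.
\]
\end{lemma}
\begin{proof}
First let $\hat m$ be affine. Write $\varphi(a)=(1,\phi(a))$ and $\Sigma_p=\EE_p\varphi\varphi^\top$. Let $p$ maximize $\EE_p\hat m+(4\gamma)^{-1}\log\det\Sigma_p$. The first-order condition gives, for each action $a$,
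\[
\hat m(a)-\EE_p\hat m\le\frac{d+1-\varphi(a)^\top\Sigma_p^{-1}\varphi(a)}{4\gamma}.
\]
The function $u=m-\hat m$ is linear in $\varphi$, and $\EE_p\varphi$ is the first column of $\Sigma_p$. Thus
\[
u(a)-\EE_pu-\gamma\EE_pu^2\le\frac{\|\varphi(a)-\EE_p\varphi\|_{\Sigma_p^{-1}}^2}{4\gamma}=\frac{\varphi(a)^\top\Sigma_p^{-1}\varphi(a)-1}{4\gamma}.
\]
Adding these inequalities at a maximizer of $m$ proves the claim in this case.

For general $\hat m$, fix a finitely supported distribution $\mu$ on $\cM_{\rm lin}$. Its mean $\bar m$ is affine, and $\EE_\mu(m(a)-\hat m(a))^2\ge\EE_\mu(m(a)-\bar m(a))^2$. So the distribution constructed for $\bar m$ satisfies the required inequality on average over $\mu$. The minimax theorem gives one $p$ that works for all $m$.
\end{proof}

\begin{lemma}\label{lem:elementary}
If $H\ge0$ and $z\le H$, then $e^{-z}-1+z\ge z^2/(2+H)$.
\end{lemma}
\begin{proof}
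For $z\le0$, the left side is at least $z^2/2$. For $z\ge0$, the inequality $e^{-z}\ge(2-z)/(2+z)$ shows that it is at least $z^2/(2+z)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2012)]{agarwal2012contextual}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.

\bibitem[Blackwell(1956)]{blackwell1956analog}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Bubeck et~al.(2015)]{bubeck2015bandit}
S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.

\bibitem[Chase et~al.(2025)]{chase2025tight}
Z.~Chase, S.~Ito, and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

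\bibitem[Chen et~al.(2024)]{chen2024assouad}
F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. In \emph{NeurIPS}, 2024.

\bibitem[Csisz\'ar and K\"orner(2011)]{csiszar2011information}
I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Second edition, Cambridge University Press, 2011.

\bibitem[Dann et~al.(2021)]{dann2021provably}
C.~Dann, M.~Mohri, T.~Zhang, and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. In \emph{NeurIPS}, 2021.

\bibitem[Fan and Glynn(2024)]{fan2024fragility}
L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. \emph{Operations Research}, 2024.

\bibitem[Foster et~al.(2020)]{foster2020adapting}
D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.

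\bibitem[Foster et~al.(2021)]{foster2021statistical}
D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

\bibitem[Foster and Rakhlin(2020)]{foster2020beyond}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Gallager(1965)]{gallager1965simple}
R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Transactions on Information Theory}, 11, 1965.

\bibitem[Gilardoni(2010)]{gilardoni2010pinsker}
G.~L. Gilardoni. On Pinsker's and Vajda's type inequalities for Csisz\'ar's $f$-divergences. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Kiefer and Wolfowitz(1960)]{kiefer1960equivalence}
J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

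\bibitem[Lattimore(2015)]{lattimore2015pareto}
T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020bandit}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Li et~al.(2026)]{li2026high}
X.~Li, Q.~Zhao, and Q.~Gu. High-probability regret bounds for feel-good Thompson sampling. arXiv:2610.19513, 2026.

\bibitem[Marinov and Zimmert(2021)]{marinov2021pareto}
T.~V. Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.

\bibitem[Panda and Agrawal(2026)]{panda2026regret}
S.~Panda and S.~Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

\bibitem[Simchi-Levi et~al.(2023)]{simchi2023regret}
D.~Simchi-Levi, Z.~Zheng, and F.~Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

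\bibitem[Xu and Zeevi(2023)]{xu2023bayesian}
Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806, 2023.

\bibitem[Zhang(2022)]{zhang2022feel}
T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.
\end{thebibliography}

\end{document}
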